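# Robust Fixed-Time Stabilization of Underactuated Monotone Systems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labbadi, Roman and Chitour proved that, under a coupling condition, a sign feedback extinguishes in fixed time the actuated part of a maximal monotone evolution with bounded matched disturbances. We replace their condition by a weaker, weighted one, under which an implicitly defined static feedback can also extinguish unactuated components in any prescribed time. Weak solutions exist, are unique and depend continuously on the data. We verify the new condition for networks of any finite number of nonlinear evolution inclusions with Lipschitz couplings. The actuated equations must form a zero forcing set with coercive forcing links, and the operators must be either mutually comparable or parabolic with polynomial growth. In particular, one distributed control stabilizes a cascade of $p$-Laplace equations of any length with unknown coefficients.

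**Keywords:** fixed-time stability, maximal monotone relations, underactuated systems, matched disturbances.

## 1 Introduction

When can a feedback bring the solution of
$$\dot X+AX+BU(X)\ni Bd(t),\qquad X(0)=X_0,\tag{1}$$
to rest in a time that depends neither on $X_0$ nor on the bounded disturbance $d$? Three lines of work address this question.

The first uses maximal monotone relations and goes back to Brezis [3]. It allows $A$ to be nonlinear and multivalued. Fenza, Labbadi and Ouzahra [4] obtain fixed-time stability when $\|B^*x\|\ge\beta\|x\|$ for some $\beta>0$, that is, under full actuation. The result closest to ours is due to Labbadi, Roman and Chitour [1]. There $B$ is an orthogonal projection satisfying, for some $\alpha>1$,
$$\langle y,Bx\rangle\ge-\omega_1\|Bx\|-\omega_2\|Bx\|^{\alpha+1},\qquad y\in Ax.\tag{2}$$
A sign term and a superlinear term then give $BX(t)=0$ after a fixed time. The theorems of [1] give extinction of the whole state only when $B=I$.

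The second uses implicit Lyapunov functions and homogeneity. In finite dimension it handles chains of integrators of any length [5, 6, 9]. Its Hilbert space versions [7, 8] concern equations whose unbounded part is linear.

The third starts from the controllability of linear parabolic equations. It gives open-loop null controls for cascades [12], time-periodic finite-time feedback for the heat equation [10], and rapid stabilization under disturbances [11]. These controls are localized in space, which ours are not.

This paper keeps the nonlinear setting of [1] and reaches components on which the control does not act.

- Main Theorem 1 replaces $B$ in (2) by a family of weights $P_\lambda$. It gives well-posedness and extinction of $\Pi X$ in any prescribed time, where the projection $\Pi$ may be larger than $B$. Condition (2) corresponds to $P_\lambda=\Pi=B$.
- Main Theorem 2 constructs the weights, with $\Pi=I$, for networks satisfying a graph condition and one of two conditions on the operators. The control may have to pass through arbitrarily many nonlinear equations. A single feedback serves all plants with the same structural data.
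- Proposition 1 shows that the graph condition and the operator condition are each necessary within a natural linear family.

The feedback differs from that of [1]: it measures $\Pi X$ and requires solving one scalar equation. Outside the setting of [1], we prove strong regularity only before the settling time.

Several tools are borrowed. The implicit level function is Korobov's [5], see also [6]. The boundary layer around the sign follows Corless and Leitmann [15]. Recursive quadratic designs for uncertain ordinary differential equations appear in [13, 14], and leaving high frequencies to the dissipation is familiar from [10]. The graph condition is the zero forcing criterion of [16]. The new step is to absorb, at every stage of the recursion, the unbounded cross terms $\langle A_ix_i,x_j\rangle$, whose sign monotonicity does not determine.

Section 2 recalls the background, Section 3 states the results, and Section 4 proves them. Section 5 contains examples and the sharpness statement.

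## 2 Notations and Preliminaries

All Hilbert spaces are real. Let $A$ be a relation on $\mathtt H$ such that $A+\omega_0I$ is maximal monotone for some $\omega_0\ge0$. A weak solution of $\dot X+AX\ni h$ is a weak solution, in the sense of [2], of $\dot X+(A+\omega_0I)X\ni h+\omega_0X$. We use the following facts from [2, Chapter III].

**(F1)** For $X_0\in\overline{\mathcal D(A)}$ and $h\in L^1_{\rm loc}$ there is a unique weak solution. If $X,\hat X$ correspond to $h,\hat h$, then $Y=X-\hat X$ satisfies, for $t_0\le t$,
$$\|Y(t)\|\le e^{\omega_0(t-t_0)}\Big(\|Y(t_0)\|+\int_{t_0}^t\|h-\hat h\|\Big),\tag{3}$$
$$\|Y(t)\|^2\le\|Y(t_0)\|^2+2\int_{t_0}^t\big(\langle h-\hat h,Y\rangle+\omega_0\|Y\|^2\big).\tag{4}$$

**(F2)** A continuous function $X$ with values in $\overline{\mathcal D(A)}$ is a weak solution if and only if (4) holds for every constant pair $(\hat X,\hat h)$ in the graph of $A$. In particular, weak solutions can be concatenated.

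**(F3)** If $X_0\in\mathcal D(A)$ and $h\in W^{1,1}(0,\tau;\mathtt H)$, the solution is strong on $[0,\tau]$: it is Lipschitz, stays in $\mathcal D(A)$ and satisfies the inclusion almost everywhere.

Let $\mathtt U$ be a Hilbert space and $B\in\mathcal L(\mathtt U,\mathtt H)$. When $B$ is a projection we take $\mathtt U=\mathtt H$.

**Definition 1.** A *solution* of (1) is a weak solution of $\dot X+AX\ni B(d-u)$ with $X(0)=X_0$, for some $u\in L^1_{\rm loc}$ such that $u(t)\in U(X(t))$ almost everywhere.

We write $D^+$ for the upper right Dini derivative.

## 3 Main results

### 3.1 Fixed time under a weighted coupling condition

Let $\Pi$ be an orthogonal projection with $\Pi B=B$. It selects the part of the state to be stabilized.

**Assumption 1.** There are $N\ge1$, $\omega\ge0$, $c>0$ and bounded self-adjoint operators $P_\lambda=\Pi P_\lambda\Pi$, of class $C^1$ in norm for $\lambda\ge2$, with $P_2\ge c\Pi$. The forms $V_\lambda(x)=\langle P_\lambda x,x\rangle$ satisfy
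$$-NV_\lambda\le\lambda\,\partial_\lambda V_\lambda\le V_\lambda.\tag{5}$$
Whenever $y\in Ax$ and $V_\lambda(x)\le\lambda^2$,
$$\langle y,P_\lambda x\rangle\ge\lambda V_\lambda(x)-\omega\|B^*P_\lambda x\|-\lambda^N\|B^*P_\lambda x\|^2.\tag{6}$$

Given $\bar d\ge0$, choose gains
$$k\ge\omega+\bar d,\qquad\Lambda\ge\max\{2,2k\}.\tag{7}$$
For $s>0$ put
$$\lambda(s)=\Lambda\big(s+s^{-1/(2N)}\big),\qquad\sigma_s(x)=B^*P_{\lambda(s)}x,$$
$$U_s(x)=\lambda(s)^N\sigma_s(x)+k\,\frac{\sigma_s(x)}{\|\sigma_s(x)\|+s^2}.$$
Note that $\lambda(s)\ge\Lambda$ and $\lambda(s)>s$. When $\Pi x\ne0$, the equation $V_{\lambda(s)}(x)=s^2$ has a unique positive root $s=\rho(x)$, by Lemma 1 below. Set $\rho=0$ on $\ker\Pi$ and define
$$U(x)=\begin{cases}U_{\rho(x)}(x),&\Pi x\ne0,\\ \{u\in\mathtt U:\|u\|\le k\},&\Pi x=0.\end{cases}\tag{8}$$

**Main Theorem 1.** *Let $A+\omega_0I$ be maximal monotone, and let Assumption 1 and (7) hold. Let $X_0\in\overline{\mathcal D(A)}$ and $\|d\|_{L^\infty(0,\infty;\mathtt U)}\le\bar d$.*

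1. *Problem (1), (8) has a unique solution $X$ on $[0,\infty)$. Within this class of data, convergence of $(X_0,d)$ in $\mathtt H\times L^1_{\rm loc}$ implies locally uniform convergence of the solutions.*
2. *The first time $T_0$ at which $\Pi X$ vanishes satisfies*
$$T_0\le\frac{(N+2)(2N+1)}{\Lambda},\qquad\text{and}\qquad\Pi X(t)=0\ \text{ for all }t\ge T_0.$$
3. *There is an increasing function $\eta$ with $\eta(0)=\eta(0+)=0$ such that $\|\Pi X(t)\|\le\eta(\rho(X_0))$ for all $t$, and $\|u(t)\|\le k+\eta(\rho(X_0))$ almost everywhere. Moreover $\rho(X_0)\to0$ as $\Pi X_0\to0$.*
4. *If $X_0\in\mathcal D(A)$ and $Bd\in W^{1,1}_{\rm loc}([0,\infty);\mathtt H)$, then $X$ is strong on each $[0,\tau]$ with $\tau<T_0$.*

**Remark 1 (the setting of [1]).** Let $B$ be an orthogonal projection satisfying (2), and take $P_\lambda=\Pi=B$. Then (5) is trivial. Inequality (6) holds with $\omega=\omega_1$ once $\lambda^N\ge\lambda+\omega_2\lambda^{\alpha-1}$ for all $\lambda\ge2$. This covers the plants of the three main theorems of [1]. The first has $B=I$, and the second has $(I-B)A$ in place of $A$.

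In this case $\rho(x)=\|Bx\|$, and $U(x)=b(\|Bx\|)\,Bx/\|Bx\|$ for $Bx\neq0$, where
$$b(s)=\lambda(s)^Ns+\frac{k}{1+s},\qquad b(0+)=k,\qquad b'\ge\tfrac12\lambda^N-k\ge0.$$
So $BU$ is the subdifferential of a continuous convex function. By (F2), $X$ is the weak solution associated with $A+BU$. By (F3), the strong regularity extends across $T_0$, as in [1].

### 3.2 Full state fixed time for networks

Let $\mathtt H=\mathtt E^n$ for a Hilbert space $\mathtt E\ne\{0\}$. Let $A_1,\dots,A_n$ be maximal monotone on $\mathtt E$, with $0\in A_i0$. For $0\le r<n$, consider
$$\begin{aligned}\dot x_i+A_ix_i&\ni f_i(x),&&1\le i\le r,\\ \dot x_i+A_ix_i&\ni f_i(x)+d_i-u_i,&&r<i\le n.\end{aligned}\tag{9}$$
Here $Ax=(A_ix_i)_i-f(x)$, and $B$ is the projection onto the last $n-r$ components.

**Assumption 2.** The map $f$ is $M$-Lipschitz and $f(0)=0$. For each $i\le r$ there are an index $\nu(i)>i$ and a sign $\varepsilon_i=\pm1$ such that:

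- $f_1,\dots,f_{i-1}$ do not depend on $x_{\nu(i)}$;
- the map $g_i(\zeta)=f_i(0,\dots,\zeta,\dots,0)$, with $\zeta$ in position $\nu(i)$, satisfies $\varepsilon_i\langle g_i(\zeta),\zeta\rangle\ge M^{-1}\|\zeta\|^2$.

These conditions make $\nu$ injective. A cascade with one control has $r=n-1$ and $\nu(i)=i+1$.

Let $\mathcal C=\{1,\dots,r\}\cup\{\nu(1),\dots,\nu(r)\}$. For $y_i\in A_ix_i$ write
$$a_i=\langle y_i,x_i\rangle+\|x_i\|^2\ge0.$$

**Assumption 3.** For some $\theta\in(0,1)$, one of the following conditions holds on the graphs of the $A_i$.

**(a) Comparable operators.** For distinct $i,j\in\mathcal C$,
$$|\langle y_i,x_j\rangle|\le M\big(a_i^\theta a_j^{1-\theta}+a_i^{1-\theta}a_j^\theta\big).$$

**(b) Parabolic operators, possibly driven through integrators.** There are a self-adjoint operator $L\ge I$, an exponent $p\ge2$ and a possibly empty set $\mathcal C_0\subset\mathcal C$ with the following properties. For $i\in\mathcal C_0$ we have $A_i=0$, and also $\nu(i)\in\mathcal C_0$ if $i\le r$. Moreover,
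$$|\langle y_i,\zeta\rangle|\le a_i+M\big(\|L\zeta\|^2+\|L\zeta\|^p\big),\qquad i\in\mathcal C,\ \zeta\in\mathcal D(L),\tag{10}$$
$$x_i\in\mathcal D(L^\theta),\quad\|L^\theta x_i\|^2\le Ma_i,\qquad i\le r,\ i\notin\mathcal C_0.\tag{11}$$

Case (a) needs no compactness and allows degenerate or singular diffusion. In case (b) the operators may have different orders and different growth. When $r=0$, Assumption 3 imposes nothing, so $n=1$ and $f=0$ give the fully actuated plant of [1].

**Main Theorem 2.** *Under Assumptions 2 and 3, system (9) satisfies Assumption 1 with $\Pi=I$ and $\omega=0$. The weights $P_\lambda$ and the exponent $N$ depend only on $n,r,\nu,(\varepsilon_i),M,\theta$ and, in case (b), on $L,p,\mathcal C_0$.*

*Consequently, for every $T>0$ and $\bar d\ge0$ there is one feedback (8), with $k=\bar d$, that serves every network with these data. The conclusions of Main Theorem 1 hold, and*
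$$x_1(t)=\dots=x_n(t)=0\qquad\text{for all }t\ge T,$$
*for every initial state in $\overline{\mathcal D(A)}$ and every disturbance bounded by $\bar d$.*

**Remark 2.** The value $k=\bar d$ cannot be lowered in general. If all $A_i0=\{0\}$, the zero function is a solution only when $Bu=Bd$ almost everywhere.

## 4 Proof of the main results

### 4.1 Two lemmas

Put $W(s,x)=s^{-2}V_{\lambda(s)}(x)$.

**Lemma 1.** *The function $\rho$ is well defined and continuous, and $\rho(x)\to0$ as $\Pi x\to0$. The feedback $U$ is locally Lipschitz outside $\ker\Pi$. There is an increasing function $\eta$ with $\eta(0)=\eta(0+)=0$ such that $W(s,x)\le1$ implies*
$$\rho(x)\le s\,W(s,x)^{1/(N+2)},\qquad\|\Pi x\|\le\eta(s),\qquad\|U_s(x)\|\le k+\eta(s).\tag{12}$$

*Proof.* Integrating (5) gives a constant $C$ such that
$$C^{-1}\lambda^{-N}\|\Pi x\|^2\le V_\lambda(x)\le C\lambda\|\Pi x\|^2,\qquad\|P_\lambda x\|^2\le C\lambda V_\lambda(x).\tag{13}$$
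Since $s\lambda'(s)/\lambda(s)\in[-\frac1{2N},1]$, inequality (5) also gives, for $\Pi x\ne0$,
$$-(N+2)\le s\,\partial_s\log W(s,x)\le-1.\tag{14}$$
Thus $W(\cdot,x)$ decreases strictly from $+\infty$ to $0$, and $\rho(x)$ is well defined. By the implicit function theorem, $\rho$ is $C^1$ outside $\ker\Pi$. Hence $U$ is locally Lipschitz there.

For fixed $s$, we have $W(s,x)<1$, and so $\rho(x)<s$, when $\|\Pi x\|$ is small. This proves the continuity statements.

Integrating the lower bound in (14) from $\rho(x)$ to $s$ gives the first inequality of (12). The other two follow from (13) with $\eta(s)=C'\lambda(s)^{N+1/2}s$ for a suitable $C'$. This function satisfies $s\eta'/\eta\ge1/4$, so it is increasing and tends to $0$ at $0$. ∎

**Lemma 2.** *Fix $s>0$, write $\lambda=\lambda(s)$, and set*
$$G_s(x,u)=-2\lambda V_\lambda(x)+2k\|\sigma_s(x)\|+2\lambda^N\|\sigma_s(x)\|^2-2\langle\sigma_s(x),u\rangle.$$
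*Let $X$ be a weak solution of $\dot X+AX\ni B(d-u)$ with $V_\lambda(X)<\lambda^2$ on $[t_0,t_1]$. Then*
$$V_\lambda(X(t_1))-V_\lambda(X(t_0))\le\int_{t_0}^{t_1}G_s(X,u)\,dt.\tag{15}$$
*Moreover, for every $x\in\mathtt H$,*
$$G_s(x,U_s(x))\le-2\lambda V_\lambda(x)+\lambda s^2.\tag{16}$$

*Proof.* Approximate $X(t_0)$ by points of $\mathcal D(A)$, and approximate $d-u$ in $L^1$ by functions $w_j\in W^{1,1}$. The corresponding strong solutions $X_j$ converge uniformly to $X$, so $V_\lambda(X_j)\le\lambda^2$ for large $j$. By (6), almost everywhere,
$$\tfrac12\tfrac{d}{dt}V_\lambda(X_j)\le-\lambda V_\lambda(X_j)+\omega\|\sigma_s(X_j)\|+\lambda^N\|\sigma_s(X_j)\|^2+\langle\sigma_s(X_j),w_j\rangle.$$
Integrate, let $j\to\infty$ and use $\omega+\bar d\le k$. This gives (15). Finally, by (7),
$$G_s(x,U_s(x))+2\lambda V_\lambda(x)=\frac{2k\|\sigma_s(x)\|\,s^2}{\|\sigma_s(x)\|+s^2}\le2ks^2\le\lambda s^2.\qquad∎$$

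### 4.2 Proof of Main Theorem 1

*Step 1: decay of every solution.* Let $X$ be a solution on some interval, and suppose that $s=\rho(X(t_0))>0$. Near $t_0$, the control $u=U(X)$ is continuous and $V_{\lambda(s)}(X)<\lambda(s)^2$. By (16), the integrand of (15) is at most $-\lambda(s)s^2$ at $t_0$. Therefore
$$W(s,X(t_0+\tau))\le1-\lambda(s)\tau+o(\tau)\qquad\text{as }\tau\downarrow0.$$
With (12), this shows that the continuous function $\rho=\rho(X(t))$ satisfies
$$D^+\rho\le-\frac{\rho\,\lambda(\rho)}{N+2}\qquad\text{wherever }\rho>0.$$
So $\rho$ is nonincreasing, and it stays at zero once it vanishes. It can remain positive for a time at most
$$\frac{N+2}{\Lambda}\int_0^\infty\frac{ds}{s^2+s^{1-1/(2N)}}\le\frac{(N+2)(2N+1)}{\Lambda}.$$
Together with Lemma 1, this proves assertions 2 and 3 for every solution.

*Step 2: comparison near $\ker\Pi$.* Let $X,\hat X$ be weak solutions with right-hand sides $Bw,B\hat w$. Suppose that $\|w\|,\|\hat w\|\le R$ and $\|\Pi X\|,\|\Pi\hat X\|\le\epsilon$ on $[t_1,t]$. Since $B^*=B^*\Pi$, inequality (4) and Gronwall's lemma give
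$$\|X(t)-\hat X(t)\|^2\le e^{2\omega_0(t-t_1)}\Big(\|X(t_1)-\hat X(t_1)\|^2+8R\|B\|\epsilon\,(t-t_1)\Big).\tag{17}$$

*Step 3: existence when $\Pi X_0=0$.* For fixed $s$, the map $U_s$ is globally Lipschitz. By (3) and the contraction principle, the closed loop with feedback $U_s$ has a global solution $X_s$ starting at $X_0$.

By Lemma 2, $V_{\lambda(s)}(X_s)$ decreases whenever it lies strictly between $s^2/2$ and $\lambda(s)^2$. It starts at zero, so it never exceeds $s^2/2$. By (12),
$$\|\Pi X_s\|\le\eta(s),\qquad\|U_s(X_s)\|\le k+\eta(s).$$
By (17), $X_s$ converges locally uniformly as $s\to0$, to a function $X$ with $\Pi X=0$. Along a sequence, $U_s(X_s)$ converges weakly in $L^2_{\rm loc}$ to some $u$ with $\|u\|\le k$ almost everywhere. The inequalities in (F2) pass to the limit, because a weakly convergent factor is paired with a uniformly convergent one. Thus $X$ solves (1), (8).

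*Step 4: existence when $\Pi X_0\ne0$.* Local Lipschitz continuity of $U$ and (3) give a solution outside $\ker\Pi$ on a maximal interval $[0,T_0)$. By Step 1, $T_0$ is finite and $u$ is bounded. By (F1), $X$ extends to $[0,T_0]$ as a weak solution. Maximality forces $\Pi X(T_0)=0$, and Step 3 continues the solution.

*Step 5: uniqueness and continuous dependence.* Let $X$ be a solution, and let $X_j$ be any solutions whose data converge to those of $X$. Fix $s\in(0,1)$. Choose $t_1<T_0$ with $\rho(X(t_1))<s$, or take $t_1=0$ if $T_0=0$.

If $T_0>0$, the set $X([0,t_1])$ is compact and disjoint from $\ker\Pi$. So $U$ has one Lipschitz constant on all balls of some fixed radius centered on this set. By (3) and Gronwall's lemma, $X_j\to X$ uniformly on $[0,t_1]$.

In both cases, Step 1 gives $\rho(X_j(t))<s$ for all $t\ge t_1$ and all large $j$. Apply (17) with $\epsilon=\eta(s)$ and $R=\bar d+k+\eta(1)$. Letting $j\to\infty$ and then $s\to0$ proves locally uniform convergence. A constant sequence $X_j$ gives uniqueness.

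*Step 6: strong regularity.* Let $\tau<\tau'<T_0$. The map $U$ is Lipschitz on the compact set $X([0,\tau'])$. Since $X_0\in\mathcal D(A)$, comparison with the constant solution $X_0$ in (3) gives $\|X(\delta)-X_0\|\le C\delta$ for small $\delta>0$. Also
$$\int_0^\tau\|Bd(t+\delta)-Bd(t)\|\,dt\le C\delta.$$
Apply (3) and Gronwall's lemma to $X(\cdot+\delta)-X$. They show that $X$ is Lipschitz on $[0,\tau]$. Then $B(d-U(X))\in W^{1,1}(0,\tau;\mathtt H)$, and (F3) applies. ∎

### 4.3 Proof of Main Theorem 2

The map $MI-f$ is monotone and Lipschitz, so $A+MI$ is maximal monotone. It remains to construct $P_\lambda$. In case (a) we set $p=2$.

Throughout, $\lambda\ge2$. The symbol $\lambda^\bullet$ denotes a power of $\lambda$ whose exponent may change from line to line. That exponent depends only on the data listed in the theorem and on parameters *already chosen*. Since $\lambda\ge2$, such a power absorbs constants.

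*Step 0: the induction statement.* Define linear maps $z_j=z_j(x)$ by
$$z_{\nu(i)}=x_{\nu(i)}+\varepsilon_i\gamma_iK_iz_i\quad(i\le r),\qquad z_j=x_j\quad\text{for all other }j.$$
Here $K_i=I$ in case (a) and for $i\in\mathcal C_0$. Otherwise $K_i=(I+\lambda^{-c_i}L)^{-1}$. In the latter case $K_i$ is $C^1$ in norm, with
$$\|K_i\|\le1,\qquad\|LK_i\|\le\lambda^{c_i},\qquad\lambda\partial_\lambda K_i=c_iK_i(I-K_i).$$

At stage $i=1,\dots,n$ we first choose a weight $\pi_i=\lambda^{-n_i}$. If $i\le r$, we then choose $\gamma_i=\lambda^{b_i}$, and finally $c_i$. After stage $i$, the map $z_j$ is determined for every $j$ in
$$J_i=\{1,\dots,n\}\setminus\{\nu(l):i<l\le r\}.$$
These sets increase with $i$, and $\{1,\dots,i\}\subset J_{i-1}$. By Assumption 2, $f_i$ depends only on the $x_j$ with $j\in J_i$.

For $y=(y_j)$ with $y_j\in A_jx_j$, put
$$Q_i=\sum_{l\le i}\pi_l\|z_l\|^2,\qquad D_i=\sum_{l\le i}\pi_l\big\langle z_l,\,z_l(f(x)-y)\big\rangle,$$
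$$S_i=\sum_{l\le i}a_l,\qquad Z_i=\sum_{j\in J_i,\ j>\min(i,r)}\|z_j\|^2.$$
Thus $D_i$ is half the derivative of $Q_i$ along the uncontrolled equation. We prove by induction that, for some $N_i,m_i\ge0$,
$$-N_iQ_i\le\lambda\partial_\lambda Q_i\le\tfrac inQ_i\qquad\text{on }\mathtt H,\tag{18}$$
$$D_i\le-(\lambda+n-i)Q_i-\lambda^{-m_i}S_i+\lambda^{m_i}Z_i\qquad\text{if }Q_i\le\lambda^2.\tag{19}$$
Both are trivial for $i=0$. Assume them for $i-1$. In proving (19) we assume $Q_i\le\lambda^2$, which implies $Q_{i-1}\le\lambda^2$.

*Step 1: the new term.* Unfolding the definition gives
$$z_i=x_i+\sum_{l<i}R_lx_l.$$
The operator $R_l$ vanishes unless $i$ is an iterate of $l$ under $\nu$. In that case $i,l\in\mathcal C$, and $R_l$ is a product of commuting factors $\varepsilon_j\gamma_jK_j$, including the one with $j=l$. So $R_l$ is self-adjoint and $\|R_l\|+\|\lambda\partial_\lambda R_l\|\le\lambda^\bullet$. In case (a) it is scalar. In case (b),
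$$\|LR_l\|\le\lambda^\bullet\ \text{ if }l\notin\mathcal C_0,\qquad R_l=0\ \text{ if }l\in\mathcal C_0,\ i\notin\mathcal C_0.\tag{20}$$
Since $i\in J_{i-1}$, we have $\|z_i\|^2\le Z_{i-1}$. Solving the definition of $z_j$ for $x_j$ gives
$$\sum_{l<i}\|x_l\|^2+\|\lambda\partial_\lambda z_i\|^2\le\lambda^\bullet Q_{i-1},\qquad\sum_{j\in J_{i-1}}\|x_j\|^2\le\lambda^\bullet(Q_{i-1}+Z_{i-1}).\tag{21}$$

Put $\Gamma_i=\langle z_i,g_i(x_{\nu(i)})\rangle$ if $i\le r$, and $\Gamma_i=0$ otherwise. For $l<i$, the map $f_l$ depends only on variables indexed by $J_{i-1}$. The map $f_i$ depends in addition only on $x_{\nu(i)}$, when $i\le r$. So (21) and the Lipschitz bound give
$$\langle z_i,z_i(f(x))\rangle\le\Gamma_i+\lambda^\bullet(Q_{i-1}+Z_{i-1}).$$
The operators contribute
$$-\langle z_i,z_i(y)\rangle=-a_i+\|x_i\|^2-\Big\langle y_i,\sum_{l<i}R_lx_l\Big\rangle-\sum_{l<i}\langle y_l,R_lz_i\rangle.\tag{22}$$
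We estimate the last two terms in each case.

*Case (a).* After expanding $z_i$, they are bounded by a finite sum of terms $\lambda^\bullet|\langle y_j,x_l\rangle|$, where $j,l\in\mathcal C$ are at most $i$ and not both equal to $i$. The terms with $j,l<i$ are at most $\lambda^\bullet S_{i-1}$. In the bound that Assumption 3(a) gives for the others, $a_i$ has an exponent strictly below one. By Young's inequality, the total is at most $\frac12a_i+\lambda^\bullet S_{i-1}$.

*Case (b).* If $i\in\mathcal C_0$ or $i\notin\mathcal C$, the first term vanishes. Otherwise apply (10) with $\zeta=2\sum_lR_lx_l$. By (20), (21) and $Q_{i-1}\le\lambda^2$, that term is at most
$$\tfrac12a_i+\lambda^\bullet\big(Q_{i-1}+Q_{i-1}^{p/2}\big)\le\tfrac12a_i+\lambda^\bullet Q_{i-1}.$$
In the last sum of (22), only indices $l\in\mathcal C\setminus\mathcal C_0$ contribute. By (10) with $\zeta=R_lz_i$, that sum is at most $S_{i-1}+\lambda^\bullet(\|z_i\|^2+\|z_i\|^p)$ in absolute value.

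In both cases we obtain an exponent $m$, fixed before $\pi_i$ is chosen, such that $\|\lambda\partial_\lambda z_i\|^2\le\lambda^mQ_{i-1}$ on $\mathtt H$ and
$$\langle z_i,z_i(f(x)-y)\rangle\le\Gamma_i-\tfrac12a_i+\lambda^m\big(S_{i-1}+Q_{i-1}+Z_{i-1}+\|z_i\|^p\big).\tag{23}$$

*Step 2: choice of $\pi_i$.* Take $n_i$ so large that, for all $\lambda\ge2$,
$$\pi_i\lambda^m\le\min\big\{n^{-2},\ \tfrac12\lambda^{-m_{i-1}}\big\}.$$
We have
$$\lambda\partial_\lambda Q_i=\lambda\partial_\lambda Q_{i-1}-n_i\pi_i\|z_i\|^2+2\pi_i\langle z_i,\lambda\partial_\lambda z_i\rangle.$$
The last term has absolute value at most $\frac2n(\pi_i\|z_i\|^2Q_{i-1})^{1/2}\le Q_i/n$. This proves (18) with $N_i=\max\{N_{i-1},n_i\}+1$.

Now that $\pi_i$ is fixed, $Q_i\le\lambda^2$ gives $\|z_i\|^p\le\lambda^\bullet\|z_i\|^2\le\lambda^\bullet Z_{i-1}$. Multiply (23) by $\pi_i$ and add (19) for $i-1$. Using $Q_{i-1}=Q_i-\pi_i\|z_i\|^2$, we find $m'\ge0$ such that
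$$D_i\le-(\lambda+n-i)Q_i-2\lambda^{-m'}S_i+\lambda^{m'}Z_{i-1}+\pi_i\Gamma_i.\tag{24}$$
If $i>r$, then $\Gamma_i=0$ and $Z_{i-1}=Z_i$, so (19) follows.

*Step 3: choice of $\gamma_i$ and $K_i$ for $i\le r$.* Write
$$x_{\nu(i)}=-\varepsilon_i\gamma_iz_i+e,\qquad e=z_{\nu(i)}+\varepsilon_i\gamma_i(I-K_i)z_i.$$
Assumption 2 gives
$$\begin{aligned}\Gamma_i&\le-\frac{\gamma_i}M\|z_i\|^2+M\|z_i\|\|e\|\\&\le-\Big(\frac{\gamma_i}M-M^2\Big)\|z_i\|^2+\|z_{\nu(i)}\|^2+\gamma_i^2\|(I-K_i)z_i\|^2.\end{aligned}$$
Choose $b_i$ so that $\pi_i(\gamma_i/M-M^2)\ge\lambda^{m'}$ for all $\lambda\ge2$.

If $K_i=I$, the last term vanishes. Otherwise we are in case (b) with $i\notin\mathcal C_0$. By (20), estimate (11) applies to $x_i$ and to every $x_l$ with $R_l\ne0$. Since the $R_l$ commute with $L^\theta$, we get $\|L^\theta z_i\|^2\le\lambda^\bullet S_i$. The spectral theorem and the inequality $t/(1+t)\le t^\theta$ give
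$$\|(I-K_i)z_i\|\le\lambda^{-c_i\theta}\|L^\theta z_i\|.$$
We can therefore choose $c_i$ so that $\pi_i\gamma_i^2\|(I-K_i)z_i\|^2\le\lambda^{-m'}S_i$.

In either case,
$$\pi_i\Gamma_i\le-\lambda^{m'}\|z_i\|^2+\|z_{\nu(i)}\|^2+\lambda^{-m'}S_i.$$
Since $Z_i=Z_{i-1}-\|z_i\|^2+\|z_{\nu(i)}\|^2$, inserting this in (24) proves (19) with $m_i=m'$.

*Step 4: conclusion.* Define the self-adjoint operator $P_\lambda$ by $V_\lambda=Q_n$. It is $C^1$ in norm. It is coercive, because $x\mapsto(z_j)_j$ is triangular with identity diagonal. Inequality (18) gives (5) for every $N\ge N_n$.

For $j>r$, the variable $x_j$ occurs only in $z_j$, so $(P_\lambda x)_j=\pi_jz_j$. Hence $Z_n\le\lambda^\bullet\|BP_\lambda x\|^2$. Since $\langle y-f(x),P_\lambda x\rangle=-D_n$, inequality (19) gives (6) with $\omega=0$ and $N$ large enough.

Finally, apply Main Theorem 1 with $k=\bar d$ and $\Lambda=\max\{2,\,2\bar d,\,(N+2)(2N+1)/T\}$. ∎

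## 5 Examples

Let $\Omega\subset\mathbb R^\ell$ be a smooth bounded domain and $\mathtt E=L^2(\Omega)$. Boundary conditions are homogeneous Dirichlet, and powers of $-\Delta$ are spectral.

### 5.1 A cascade of $p$-Laplace equations

Let $1<p<\infty$ and consider
$$\partial_tx_i-\operatorname{div}\big(\kappa_i|\nabla x_i|^{p-2}\nabla x_i\big)=\begin{cases}\phi_i(x_1,\dots,x_{i+1}),&i<n,\\ \phi_n(x_1,\dots,x_n)+d-u,&i=n.\end{cases}$$
The coefficients $\kappa_i$ are measurable and lie between two positive constants. The real functions $\phi_i$ are Lipschitz and vanish at the origin. For $i<n$ they satisfy $\xi\,\phi_i(0,\dots,0,\xi)\ge c\,\xi^2$ with $c>0$.

Here $A_i$ is the subdifferential of $\frac1p\int\kappa_i|\nabla x|^p$, a functional with domain $W^{1,p}_0\cap L^2$. Hölder's inequality gives
$$|\langle y_i,x_j\rangle|=\Big|\int\kappa_i|\nabla x_i|^{p-2}\nabla x_i\cdot\nabla x_j\Big|\le Ma_i^{1-1/p}a_j^{1/p}.$$
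So Assumption 3(a) holds, and all $n$ components vanish after any prescribed time. The feedback uses only $n$, $p$, that time, $\bar d$ and the bounds on $\kappa_i$ and $\phi_i$.

### 5.2 Operators of different orders

Let $A_i=\partial\varphi_i$, where
$$\varphi_i(x)=\tfrac12\|(-\Delta)^{\delta_i/2}x\|^2+\kappa_i\int|\nabla x|^{p_i}+\int j_i(x).$$
Assume $\delta_i>0$, $\kappa_i\ge0$ and $2\le p_i\le p$. The functions $j_i$ are convex, with $0\le j_i(\xi)\le C(\xi^2+|\xi|^p)$. They need not be differentiable, so $A_i$ may be multivalued.

The subgradient inequality gives
$$\varphi_i(x_i)\le\langle y_i,x_i\rangle,\qquad\langle y_i,\pm\zeta\rangle\le\langle y_i,x_i\rangle+\varphi_i(\pm\zeta).$$
Take $L=(I-\Delta)^m$, with $m\ge\max_i\delta_i$ large enough that $\mathcal D(L)\subset W^{1,\infty}$. Then (10) and (11) hold with $\theta=\min_i\delta_i/(2m)$. Main Theorem 2 therefore applies to every coupling that satisfies Assumption 2.

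### 5.3 A wave equation with nonlinear damping

Main Theorem 1 also allows unbounded couplings. Consider
$$w_{tt}-\Delta w+|w_t|^{p-2}w_t=d-u,\qquad2\le p<2+4/\ell.$$
The state is $x=(w,v)\in H^1_0\times L^2$ with $v=w_t$. The associated operator $A$ is maximal monotone, and $B$ projects onto $v$. With $L^2$ norms, put
$$z=v+2\lambda w,\qquad V_\lambda=\|w\|^2+\lambda^{-m}\big(\|\nabla w\|^2+\|z\|^2\big).$$
Then $BP_\lambda x=(0,\lambda^{-m}z)$, and (5) holds for $m\ge4$ and $N\ge m+1$. Direct computation gives
$$\langle Ax,P_\lambda x\rangle=2\lambda\|w\|^2-\langle z,w\rangle+\lambda^{-m}\Big(2\lambda\|\nabla w\|^2+\int|v|^{p-2}vz-2\lambda\langle v,z\rangle\Big).$$

The integral is at least $-\|2\lambda w\|_{L^p}^p$. The Gagliardo–Nirenberg inequality gives $\|w\|_{L^p}^p\le C\|w\|^{p-b}\|\nabla w\|^b$ with $b=\ell(p-2)/2<2$. If $V_\lambda\le\lambda^2$, then $\|w\|\le\lambda$. By Young's inequality, the last bracket is then at least
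$$\lambda\|\nabla w\|^2-\lambda^{m_0}\big(\|w\|^2+\|z\|^2\big),$$
with $m_0$ independent of $m$. For $m\ge\max\{4,m_0\}$ we obtain $\langle Ax,P_\lambda x\rangle\ge\lambda V_\lambda-3\|z\|^2$. So Assumption 1 holds with $\Pi=I$, $\omega=0$ and $N=2m+2$.

### 5.4 Sharpness of the assumptions

In a directed graph, color the actuated vertices black and the others white. Whenever a black vertex has exactly one white out-neighbor, color that neighbor black. The actuated set is *zero forcing* if every vertex eventually becomes black. Part 1 below adapts the finite-dimensional criterion of [16].

**Proposition 1.**

1. *Fix a directed graph without loops and a nonempty actuated set. Let all $A_i=-\Delta$ and $f_i(x)=\sum_jF_{ij}x_j$, where for $i\ne j$ the real number $F_{ij}$ is nonzero exactly when $j\to i$ is an edge. If the actuated set is zero forcing, Main Theorem 2 applies to every such $F$ after renumbering. Otherwise, for some such $F$, there is an initial state that no $L^1$ input steers to zero in finite time.*
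2. *Consider the cascade $\dot x_i+(-\Delta)^{\delta_i}x_i=x_{i+1}$ for $1\le i\le n$, where $n\ge2$, $\delta_i\ge0$ and $x_{n+1}=d-u$. If there is no $i<n$ with $\delta_i=0<\delta_{i+1}$, Main Theorem 2 applies. Otherwise there is an initial state that no $L^1$ input steers to zero in finite time.*

*Proof.* 1. If the set is zero forcing, number the white vertices $r,r-1,\dots,1$ in the order in which they are colored. Let $\nu(i)$ be the vertex that colors $i$. Then Assumptions 2 and 3(a) hold.

Otherwise the coloring stops with a nonempty white set $\mathcal W$. Each $j\notin\mathcal W$ has either no out-neighbor in $\mathcal W$ or at least two. We can thus choose nonzero edge weights with $\sum_{i\in\mathcal W}F_{ij}=0$. For $j\in\mathcal W$, choose $F_{jj}$ so that the same identity holds. Then $\sum_{i\in\mathcal W}x_i$ solves the free heat equation. If it starts at an eigenfunction, it never vanishes.

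2. In the first case take $\mathcal C_0=\{i:\delta_i=0\}$, and move the corresponding identity operators into $f$. Assumption 3(b) then follows as in Section 5.2.

In the second case let $\delta_i=0<\delta_{i+1}$ and $S=(-\Delta)^{\delta_{i+1}}$. If $x_i(T)=0$, then $x_i(0)=-\xi$, where $\xi=\int_0^Te^tx_{i+1}\,dt$. Testing equation $i+1$ against $e^t\zeta$ with $\zeta\in\mathcal D(S)$ gives
$$\langle\xi,S\zeta\rangle=\Big\langle x_{i+1}(0)-e^Tx_{i+1}(T)+\xi+\int_0^Te^tx_{i+2}\,dt,\ \zeta\Big\rangle.$$
Since $S$ is self-adjoint, $x_i(0)\in\mathcal D(S)$, which is a proper subspace of $L^2$. ∎

The last computation also applies to the heat equation with memory of [1], where the control acts on the temperature. Its whole state cannot be steered to zero from general $L^2$ data. If the control and the disturbance act on the memory variable instead, Assumptions 2 and 3(b) hold, and both components vanish in fixed time.

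## 6 Conclusions and future work

Under the weighted coupling condition (5)–(6), robust fixed-time stabilization of monotone evolutions extends beyond the actuated part of the state. The condition holds for networks of any size that satisfy Assumptions 2 and 3, with a feedback that does not use the exact nonlinearities.

Three questions remain open. We do not know whether regular solutions stay Lipschitz up to the settling time when $\Pi\ne B$. Assumption 3 does not cover cascades of degenerate $p_i$-Laplace equations with different exponents. Finally, the exponent $N$ produced by the recursion grows quickly with the size of the network, and its optimal value is unknown.
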